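# Bounded Memory and the Price of Commutative Updating

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much accuracy a decision-maker with finite memory must give up to be free of order effects. The setting is that of Wilson (2004): two states of the world, finitely many signals of which none is conclusive, a random decision date, and $N$ memory states. Call a memory rule *commutative* if, from every memory state, any two signals lead to the same lottery over memory states in either order. When the decision is expected to be distant, the best unrestricted rule has error probability $\exp(-\Theta(N))$. We prove that every commutative rule has error at least $\exp(-CN^{1/3}\log^2N)$, and that a commutative rule attains $\exp(-cN^{1/3})$ for large $N$. Up to logarithmic factors, commutativity therefore cubes the number of memory states needed for a given accuracy. The lower bound also covers rules whose order effects are no larger than their error probability.

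## 1 Introduction

A Bayesian who receives two conditionally independent signals reaches the same posterior whichever comes first. People often do not. Order effects have a long history in psychology (Hogarth and Einhorn, 1992), and order independence remains a standard experimental test of Bayesian updating (Sarnoff, 2025). Related invariance properties serve as axioms for non-Bayesian updating (Cripps, 2018).

Wilson (2004, 2014) explained order effects as a consequence of optimization under bounded memory.[^1] Her Theorem 2 shows that, with a long expected horizon, the optimal $N$-state rule approaches the error bound of Hellman and Cover (1970), which is exponentially small in $N$. Her Theorem 4 shows that this rule overweights early signals in the short run and late signals in the long run.

These results leave open whether the bias is worth much. If a rule without order effects were nearly as accurate, bounded memory would be a weak explanation for them. The purpose of this paper is to measure how much of Theorem 2 survives when the order effects of Theorem 4 are ruled out by requiring updates to commute.

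The exponential rate does not survive. The smallest error of a commutative $N$-state rule is $\exp(-N^{1/3+o(1)})$. This holds for every interior prior and every informative finite signal structure with full support.

Other restrictions on the Hellman–Cover problem are less costly. The error remains exponentially small for deterministic rules (Berg, Ordentlich, and Shayevitz, 2020), and when an adversary picks each signal distribution from one of two separated convex sets (Managoli and Prabhakaran, 2026).

The closest work on order independence is in computer science. Pritchard (2007) shows that the transitions of a minimal *deterministic* automaton commute whenever its output is order independent. Feldman et al. (2006) compare sequential with unordered distributed computation, and separate the two for specially constructed problems. Nelson and Yu (2022) determine the memory needed for approximate counting up to a constant factor in bits, which does not distinguish $N$ states from $N^3$. None of these papers bounds the error of a commutative randomized test.

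Section 2 describes the model. Section 3 gives the two bounds. The upper bound, Theorem 1, applies a known sampling scheme. The lower bound, Theorem 2, is the main result. Section 4 translates the bounds into memory requirements, and shows in Theorem 3 that a commutative rule must also be tuned to the horizon. Section 5 concludes, and the appendix contains the proofs.

[^1]: Wilson's theorem numbers refer throughout to the 2004 version.

## 2 The Model

The state of the world is $S\in\{H,L\}$, and $H$ has prior probability $\pi\in(0,1)$. Each period, the problem ends with probability $\eta\in(0,1)$. Otherwise the decision-maker (DM) sees a signal $k\in\{1,\dots,K\}$, drawn independently with probability $\mu^S_k$. When the problem ends, the DM guesses $S$.

**Assumption 1:** $\mu^H\ne\mu^L$, *and* $\mu^S_k>0$ *for all* $S$ *and* $k$.

A rule $(g,\sigma,d)$ on $\mathcal N=\{1,\dots,N\}$ has three parts:

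- an initial distribution $g$, written as a row vector;
- a stochastic matrix $\sigma^k$ for each signal $k$;
- a column vector $d\in[0,1]^N$, where $d_i$ is the probability of guessing $H$ in memory state $i$.

The rule may depend on $\pi,\mu^H,\mu^L$ and $\eta$. Let $\varepsilon$ be its ex ante probability of a wrong guess, so that its payoff is $1-\varepsilon$.

**Definition 1:** A rule is *commutative* if $\sigma^k\sigma^{l}=\sigma^{l}\sigma^k$ for all signals $k,l$.

This is the finite-memory counterpart of a property of Bayes' rule. Wherever the DM currently stands, the order of the next two signals does not affect where she is likely to stand afterwards. She may still randomize, ignore signals, and use memory states to keep time. If different memory states carry different beliefs, commutativity is the same as order independence of the distribution of beliefs, from every starting belief.

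### 2.1 Preliminaries

For a sequence $\mathbf k=(k_1,\dots,k_t)$, write $\sigma^{\mathbf k}=\sigma^{k_1}\cdots\sigma^{k_t}$. For a matrix $A$, let $\|A\|=\max_i\sum_j|A_{ij}|$.

**Definition 2:** The *order sensitivity* of a rule is
$$\delta=\sup\left\{\|\sigma^{\mathbf k}-\sigma^{\mathbf k'}\| : \mathbf k' \text{ is a rearrangement of } \mathbf k\right\}.$$

A rule is commutative exactly when $\delta=0$.

The benchmark is Wilson's Theorem 2. Let $\gamma=\max_k(\mu^H_k/\mu^L_k)\cdot\max_k(\mu^L_k/\mu^H_k)$ and $r=\gamma^{-(N-1)/2}$. If $\gamma^{N-1}>\max\{\frac{\pi}{1-\pi},\frac{1-\pi}{\pi}\}$, the infimum of $\varepsilon$ over all $\eta$ and all $N$-state rules is
$$\frac{2\sqrt{\pi(1-\pi)}\,r-r^2}{1-r^2},\tag{1}$$
and it is approached as $\eta\to0$.

Logarithms are natural. The letters $c$ and $C$ denote positive constants that depend only on $\pi,\mu^H,\mu^L$.

## 3 Commutative Memory Rules

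The first result shows that commutative rules can learn.

**Theorem 1:** *Under Assumption 1, for every $N$ and $\eta$ there is a commutative rule with at most $N$ states such that*
$$\varepsilon\le C\left(\eta+\exp(-cN^{1/3})\right).$$

The term $\eta$ is unavoidable, since with probability $\eta$ the DM sees no signal.

The rule keeps a random sample of at most $B$ past signals, and halves its sampling rate whenever the sample overflows. This is Wegman's adaptive sampling (see Flajolet, 1990), in the coin-tossing form used by Gibbons and Matias (1998). The DM remembers the number of halvings and the numbers of favorable and unfavorable signals in the sample. Each of these takes of order $B$ values, and the error is exponentially small in $B$.

This looks wasteful, because Wilson's rule needs only one such counter. The main result says that no commutative rule does substantially better.

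**Theorem 2:** *Under Assumption 1, for every $N\ge2$ and every $\eta$, every $N$-state rule satisfies*
$$\varepsilon+\delta\ \ge\ \exp\left(-CN^{1/3}\log^2N\right).$$
*In particular, every commutative rule has $\varepsilon\ge\exp(-CN^{1/3}\log^2N)$.*

The argument uses the random decision date. To have a very small error, the rule must be accurate for sample sizes ranging over many orders of magnitude.

Consider two artificial sources of news, one slanted towards $H$ and one towards $L$. Under commutativity, the distribution of the memory state depends only on the amounts $(u,v)$ received from each. Suppose that the rule is more accurate than the theorem allows. The proof has three steps.

1. **Every likely state leans one way.** Take $N^{1/3}$ widely separated scales, and a grid of $N^{1/3}\times N^{1/3}$ points $(u,v)$ at each. These give more distributions than there are memory states, so they are linearly dependent. The dependence yields an approximate recurrence at one scale. The recurrence forces every state that is likely after mixed evidence to occur also after nearly one-sided evidence.

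2. **A sender can keep the DM near her starting point.** A sender who sees the memory state can always supply news against its lean. This confines the DM for a long time to states that also occur after comparatively little evidence.

3. **No sender can do this.** A finite Markov chain that remains in a set for so long must, from some starting state, make the totals $(u,v)$ track a straight line closely. Under commutativity, a sender cannot make any combination of totals and memory state more likely than a fixed ordering does. For a fixed ordering, such close tracking requires more than $N$ states.

The sender is only a proof device. The error $\varepsilon$ is always computed with independent signals in their natural order.

## 4 The Value of Order Effects

Let $N^*(e)$ be the least $N$ for which some $\eta$ and some $N$-state rule give error at most $e$. Define $N^{\mathrm{com}}(e)$ in the same way for commutative rules. By (1), $N^*(e)=(2+o(1))\log(1/e)/\log\gamma$ as $e\to0$.

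**Corollary:** *Under Assumption 1, for all sufficiently small $e>0$,*
$$c\,\frac{\log^3(1/e)}{(\log\log(1/e))^6}\ \le\ N^{\mathrm{com}}(e)\ \le\ C\log^3(1/e).$$
*Hence $N^{\mathrm{com}}(e)=N^*(e)^{3+o(1)}$.*

Thus order effects are not peculiar to the exact optimum. For large $N$, any rule with error below $\exp(-N^{0.34})$ has a memory state and two signals whose order matters from that state. This includes rules far less accurate than the optimal one.

Commutativity has a second cost. An unrestricted DM can fix one rule whose error is close to (1) for all sufficiently small $\eta$. A commutative DM cannot fix any rule that remains useful.

**Theorem 3:** *Under Assumption 1, any fixed commutative rule satisfies $\lim_{\eta\to0}\varepsilon\ge\min\{\pi,1-\pi\}$.*

In the limit, such a rule does no better than acting on the prior. This is why the initial sampling rate in Theorem 1 depends on $\eta$.

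## 5 Conclusion

This paper has determined the cost of commutative updating in Wilson's model, up to logarithmic factors. Accuracy that requires $N$ memory states when order effects are allowed requires about $N^3$ when updates must commute. This strengthens the bounded-memory explanation of order effects, since it applies without assuming that the DM is close to optimal.

Three questions remain open. The first is whether the factor $\log^2N$ in Theorem 2 can be removed. The second concerns rules whose order sensitivity is a small constant, for which Theorem 2 gives no bound on the error when $N$ is large. The third concerns the weaker requirement that only the final guess, from the given initial distribution, be order independent. The proof uses order independence of the memory state from every starting state, and does not cover that case.

## A Appendix

### A.1 Proof of Theorem 1

Call signal $k$ *favorable* if $\mu^H_k>\mu^L_k$. Let $p_S$ be the probability of a favorable signal in state $S$, and let $\Delta=p_H-p_L>0$. By enlarging $C$, we may assume $N\ge27$. Set $B=\lfloor N^{1/3}\rfloor-2$.

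**The rule.** Let $\bar n=\min\{2^B,(1-\eta)/\eta\}$ and $p=\bar n\eta/(1-\eta)\le1$. A *height* is a random variable $G\in\{-1,0,\dots,2B\}$ with
$$\Pr\{G\ge\ell\}=p2^{-\ell}\qquad(0\le \ell\le 2B).$$

A memory state records a level $\ell\in\{0,\dots,2B+1\}$ and the numbers of favorable and unfavorable stored signals. At most $B$ signals are stored, and none at level $2B+1$. There are at most $(B+1)^2(B+2)\le N$ states. The DM starts at level 0 with nothing stored.

When a signal arrives at level $\ell$, she draws a height for it. She independently draws a height for each stored signal from the law of $G$ given $G\ge\ell$. She then moves to the least level $\ell'\ge\ell$ such that at most $B$ of these signals have height at least $\ell'$. She stores those signals and forgets the heights.

At the end she guesses $H$ if at least a fraction $(p_H+p_L)/2$ of the stored signals are favorable.

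**Commutativity.** Fix a starting state and a signal sequence. Consider the batch procedure that draws all heights once and applies the same operation to the stored signals and the whole sequence together. The law of its outcome does not depend on the order of the sequence.

This law equals that of the sequential rule, by induction on the length of the sequence. Indeed, the event that the batch procedure ends at level $\ell'$ with stored set $J$ restricts the heights in $J$ only by requiring them to be at least $\ell'$. Given this event, they are independent with the law of $G$ given $G\ge\ell'$. A further signal cannot lower the level, so discarded signals play no further role. Hence the rule is commutative.

**Error.** Use the batch description. Heights are independent of signal values. Given that $n$ signals are stored at the end, Hoeffding's inequality therefore bounds the error by $\exp(-n\Delta^2/2)$.

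Let $n_\ell$ be the number of signals with height at least $\ell$. Then $n_0$ is geometric with mean $\bar n$, so each of its values has probability at most $1/(1+\bar n)\le\eta+2^{-B}$. There are three cases.

- If the final level is 0, then $n_0$ signals are stored. This contributes at most $(\eta+2^{-B})/(1-\exp(-\Delta^2/2))$ to the error.
- The final level is $2B+1$ with probability at most $\mathbb E n_{2B}\le2^{-B}$.
- If the final level is $\ell\in\{1,\dots,2B\}$, then $n_{\ell-1}>B$. Given $n_{\ell-1}$, the variable $n_\ell$ is binomial with parameter $1/2$. So $\Pr\{n_{\ell-1}>B,\ n_\ell<B/4\}\le \exp(-B/8)$. These levels contribute at most $2B\exp(-B/8)+\exp(-B\Delta^2/8)$.

Adding the three contributions proves the theorem. ■

### A.2 Proof of Theorem 2

There are seven lemmas. Lemma 1 extracts what is needed from the accuracy of the rule. Lemmas 2 and 3 give the first step described in Section 3, Lemmas 4 and 5 the second, and Lemmas 6 and 7 the third.

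Set
$$D=\lfloor N^{1/3}\rfloor+1,\qquad R=(4N)^{5\lceil3\log N\rceil},\qquad \Theta=R^D,\qquad T=\Theta^{16}.$$
Then $\log\Theta=O(N^{1/3}\log^2N)$.

Adding unreachable absorbing states changes neither $\varepsilon$ nor $\delta$. It therefore suffices to treat $N$ above a threshold depending only on $\pi,\mu^H,\mu^L$, and we assume this throughout. In particular, $\Theta$ exceeds any fixed power of $R$ and any constant raised to the power $D$. Suppose, for a contradiction, that
$$\varepsilon+\delta\le\Theta^{-80}.\tag{A1}$$

For $m\in\mathbb R^K_+$, define the stochastic matrix
$$M(m)=\exp\Big(\sum_km_k(\sigma^k-I)\Big).$$
This is the expectation of $\sigma^{\mathbf k}$ when $\mathbf k$ contains an independent Poisson$(m_k)$ number of copies of each signal $k$, in random order. The concatenation of independent such sequences for $m$ and $m'$ can be coupled to be a rearrangement of one for $m+m'$. Hence
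$$\|M(m)M(m')-M(m+m')\|\le\delta.\tag{A2}$$

Let $e_H(t)=gM(t\mu^H)(\mathbf 1-d)$ and $e_L(t)=gM(t\mu^L)d$, and put $\lambda=\eta/(1-\eta)$. A Poisson variable whose mean is exponential with rate $\lambda$ equals $n$ with probability $\eta(1-\eta)^n$. Therefore
$$\varepsilon=\int_0^\infty\lambda \exp(-\lambda t)\,\big[\pi e_H(t)+(1-\pi)e_L(t)\big]\,dt.\tag{A3}$$

By Assumption 1, there is an integer $\rho\ge2$ such that $\alpha^H=\rho\mu^H-\mu^L$ and $\alpha^L=\rho\mu^L-\mu^H$ are nonnegative. These are the two sources of news. Put $a=\rho^2$ and $T_1=2(\rho+1)T$.

Draw $\theta$ uniformly from $(0,1/(\lambda T_1))$. For $1\le n\le T_1$, the density of $n\theta$ at $t$ is at most $3T_1\lambda\exp(-\lambda t)$. By (A3), we can thus fix $\theta>0$ with
$$\sum_{n=1}^{T_1}\big[e_H(n\theta)+e_L(n\theta)\big]+2\delta\ \le\ \frac{3T_1^2\varepsilon}{\min\{\pi,1-\pi\}}+2\delta\ \le\ \Theta^{-47}.\tag{A4}$$

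A *point* is a pair $z=(u,v)$ of nonnegative integers. Define
$$P_z=M\big(\theta(u\alpha^H+v\alpha^L)\big),\qquad h(z)=gP_z.$$
We call $h_j(z)$ the *mass* of state $j$ at $z$. By (A2), $\|P_zP_{z'}-P_{z+z'}\|\le\delta$, so for all states $i,j$,
$$h_j(z+z')\ge h_i(z)P_{z'}(i,j)-\delta.\tag{A5}$$

**Lemma 1:** *Let $z=(u,v)$ and $z'=(u',v')$ be points in $[0,2T]^2$. If some state has mass at least $\Theta^{-46}$ at both, then*
$$u\le a(v+u')\quad\text{and}\quad v\le a(u+v').$$

**Proof:** By symmetry it suffices to prove the first inequality. Suppose $u>a(v+u')$, and set
$$m=\theta\big[(v'-\rho u')\mu^H+(u-\rho v)\mu^L\big].$$
Since $u-\rho v>\rho^2u'$ and $\rho\mu^L\ge\mu^H$, we have $m\ge0$. Direct calculation gives
$$\theta(u\alpha^H+v\alpha^L)+m=n_H\theta\mu^H,\qquad \theta(u'\alpha^H+v'\alpha^L)+m=n_L\theta\mu^L,$$
where $n_H=\rho(u-u')+v'-v$ and $n_L=\rho(v'-v)+u-u'$. Both are integers in $[1,T_1]$.

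Fix a state $j$ and let $p=(M(m)d)_j$. By (A2),
$$h_j(z)(1-p)\le e_H(n_H\theta)+\delta,\qquad h_j(z')\,p\le e_L(n_L\theta)+\delta.$$
Adding these and using (A4) gives $\min\{h_j(z),h_j(z')\}\le\Theta^{-47}$ for every $j$, a contradiction. ■

For a polynomial $\phi(x,y)=\sum\phi_{p,q}x^py^q$, let $|\phi|=\sum|\phi_{p,q}|$. Polynomials act on functions of points by shifts:
$$(\phi h)(u,v)=\sum\phi_{p,q}\,h(u+p,v+q).$$
Multiplication of polynomials corresponds to composition. Also $|\phi\phi'|\le|\phi||\phi'|$ and $|(\phi h_j)(z)|\le|\phi|$.

For a positive integer $s$, define
$$\beta_s(x)=\frac{1+x+\dots+x^{s-1}}{s},\qquad\psi_s(x)=\big[(x^s-1)\beta_s(x)\big]^{3D}.$$

**Lemma 2:** *There are a positive integer $s\le\Theta^{14}$ and a real polynomial $\phi$, with $|\phi|=1$ and degree less than $D$ in each variable, such that $\Psi(x,y)=\phi(x^s,y^s)\psi_s(x)^2$ satisfies*
$$|(\Psi h_j)(z)|\le\Theta^{-41}\quad\text{for all } j \text{ and } z.$$

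**Proof:** Let $\mathcal S=\{R^{14},R^{28},\dots,R^{14D}\}$. Clearly $|\psi_s|\le8^D$. For $s'<s$ we have $|(x^{s'}-1)\beta_s|=2s'/s$ and $|(x^s-1)\beta_{s'}|\le2$. Hence, for distinct $s,s'\in\mathcal S$,
$$|\psi_s\psi_{s'}|\le(4R^{-14})^{3D}=64^D\Theta^{-42}.\tag{A6}$$

Consider the vectors $(x^{ps}y^{qs}\psi_s\,h)(0,0)\in\mathbb R^N$ for $0\le p,q<D$ and $s\in\mathcal S$. There are $D^3>N$ of them, so they are linearly dependent.[^2] Thus $(\Phi h)(0,0)=0$ for some
$$\Phi=\sum_{s\in\mathcal S}\phi_s(x^s,y^s)\psi_s(x),\qquad\max_s|\phi_s|=1,$$
where each $\phi_s$ has degree less than $D$ in each variable.

Multiply this relation on the right by $P_z$. By (A2), $|(\Phi h_j)(z)|\le|\Phi|\delta\le D8^D\delta$ for all $j$ and $z$.

Choose $s$ with $|\phi_s|=1$, and let $\phi=\phi_s$. By (A6), $|\psi_s\Phi-\Psi|\le D64^D\Theta^{-42}$. Therefore
$$|(\Psi h_j)(z)|\le D64^D(\delta+\Theta^{-42})\le\Theta^{-41}.\qquad■$$

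[^2]: Constructing an auxiliary polynomial by counting dimensions is the classical device behind Siegel's lemma. Lemma 3 is a quantitative form of the familiar fact that a nontrivial constant-coefficient equation has no nonzero solution with compact support.

Fix $s,\phi,\Psi$ as in Lemma 2, and put $b=13Ds$. Then $\Psi$ has degree less than $b$ in each variable, $|\Psi|\le64^D$, and $(4R+4a^2)b\le T$.

**Lemma 3:** *Suppose that $h_j(u_0,v_0)\ge\Theta^{-1}$ at some point with $u_0+v_0\le4Rb$. Then $h_j(u,v)\ge\Theta^{-42}$ at some point of $[0,T]^2$ with $\min\{u,v\}\le b$.*

**Proof:** We first find arguments at which $\Psi$ is not too small. Take the nodes $1+(D+p)/(DR)$ for $0\le p<D$. They lie in $[1+1/R,1+2/R]$, and each Lagrange basis polynomial for them has norm at most $(3DR)^{D-1}$. Interpolating in both variables gives
$$1=|\phi|\le(3DR)^{2D}\max|\phi(\cdot,\cdot)|\le\Theta^3\max|\phi(\cdot,\cdot)|,$$
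where the maximum is over pairs of nodes.

Choose real numbers $x,y>1$ such that $(x^s,y^s)$ attains this maximum. Since $x^s-1\ge1/R$ and $\beta_s(x)\ge1$, we have $\psi_s(x)\ge\Theta^{-3}$. So the value of $\Psi$ at $(x,y)$ satisfies $|\Psi(x,y)|\ge\Theta^{-9}$.

Let $\omega(u,v)=x^{-u}y^{-v}$ and $W=\sum_z\omega(z)$. Both $\log x$ and $\log y$ lie between $1/(2Rs)$ and $2/(Rs)$. Consequently
$$W\le16R^2s^2\le\Theta^{29},\qquad \omega(u_0,v_0)\ge \exp(-104D)\ge\Theta^{-1},$$
$$|\Psi|\,(xy)^b\le\Theta,\qquad x^{-T}+y^{-T}\le2\exp(-\Theta)\le\Theta^{-42}.$$
In particular, $\hat h=\sum_z\omega(z)h_j(z)$ is at least $\Theta^{-2}$.

For each monomial $x^py^q$ of $\Psi$,
$$\sum_{u,v}\omega(u,v)h_j(u+p,v+q)=x^py^q\Big[\hat h-\sum_{u<p\text{ or }v<q}\omega(u,v)h_j(u,v)\Big].$$
Sum these identities with the coefficients of $\Psi$. Lemma 2 then gives
$$\Theta^{-11}\le|\Psi(x,y)|\,\hat h\le W\Theta^{-41}+\Theta\sum_{\min\{u,v\}\le b}\omega(u,v)h_j(u,v).$$
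If the lemma were false, the last sum would be at most $W(\Theta^{-42}+x^{-T}+y^{-T})\le2\Theta^{-13}$. This would give $\Theta^{-11}\le3\Theta^{-12}$, which is impossible. ■

A *policy* is a map $\chi:\mathcal N\to\{0,1\}$. It defines a Markov chain $(X_t)$ that moves from state $i$ according to $P_{(0,b)}$ if $\chi(i)=1$, and according to $P_{(b,0)}$ if $\chi(i)=0$. Let
$$Y_t=\sum_{r<t}\chi(X_r),\qquad Z_t=(t-Y_t,\,Y_t).$$
A subscript $i$ on a probability or expectation indicates $X_0=i$.

**Lemma 4:** *For every policy, state $i$, set $J\subseteq\mathcal N$, and point $z=(u,v)$ with $u+v=t$,*
$$\Pr\nolimits_i\{Z_t=z,\ X_t\in J\}\le P_{bz}(i,J)+t\delta.$$

**Proof:** Use induction on $t$. The case $t=0$ is trivial. Let $f\in\{(1,0),(0,1)\}$ be the step that the policy prescribes at $i$. If $z-f$ has a negative coordinate, the left side is zero. Otherwise, condition on $X_1$ and apply the induction hypothesis. The left side is at most $(P_{bf}P_{b(z-f)})(i,J)+(t-1)\delta$, and (A2) finishes the proof. ■

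Let $F$ be the set of states that have mass at least $\Theta^{-44}$ at some point of $[0,4a^2b]^2$. Let $\xi=\min\{t\ge0:X_t\notin F\}$.

**Lemma 5:** *There is a policy for which $\Pr\{\xi>4R\}\ge1/2$ when $X_0$ has distribution $g$.*

**Proof:** For each state $j$ satisfying the hypothesis of Lemma 3, fix a point given by that lemma and call it the *address* of $j$. Set $\chi(j)=1$ if the second coordinate of the address is at most $b$. Otherwise set $\chi(j)=0$, in which case the first coordinate is at most $b$. Define $\chi$ arbitrarily on the remaining states.

Consider the conditions
$$h_{X_t}(bZ_t)\ge\Theta^{-1}\qquad(0\le t\le4R),\tag{A7}$$
$$P_{b(Z_{t'}-Z_t)}(X_t,X_{t'})\ge\Theta^{-1}\qquad(0\le t<t'\le4R).\tag{A8}$$
By Lemma 4 and the Markov property, each fails with probability at most $(4R+1)N(\Theta^{-1}+4R\delta)$. There are at most $(4R+1)^2$ conditions, so all hold with probability at least $1/2$. Assume that they do. By (A7), every state visited up to time $4R$ has an address.

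Fix $t'\le4R$. We show that $X_{t'}\in F$. Suppose $\chi(X_{t'})=1$; the other case follows by exchanging coordinates. Let $t$ be the least time such that $\chi(X_r)=1$ for all $t\le r\le t'$. Let $(u,v)$ be the address of $X_t$, so that $v\le b$. All points used below lie in $[0,2T]^2$.

We first show that $u\le3ab$.

- If $t=0$, then $X_t$ has mass at least $\Theta^{-1}$ at $(0,0)$, and Lemma 1 gives $u\le ab$.
- If $t>0$, then $X_{t-1}$ has an address $(u',v')$ with $u'\le b$. By (A5) and (A8), $X_t$ has mass at least $\Theta^{-44}$ at $(u'+b,v')$. Lemma 1 gives $u\le a(v+u'+b)\le3ab$.

Next let $v^*=v+(t'-t)b$. The state $X_{t'}$ has mass at least $\Theta^{-44}$ at $(u,v^*)$. This is immediate if $t'=t$, and follows from (A5) and (A8) otherwise. The address of $X_{t'}$ has second coordinate at most $b$. Lemma 1 therefore gives $v^*\le a(u+b)\le4a^2b$. Hence $X_{t'}\in F$. ■

The next lemma uses nothing about the memory rule. Its proof is a quantitative version of the time-scale hierarchy of Freidlin and Wentzell (1984).

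**Lemma 6:** *Take any Markov chain on $\mathcal N$, any $\chi:\mathcal N\to\{0,1\}$, and any $F\subseteq\mathcal N$, and define $Y_t$ and $\xi$ as above. At least one of the following holds:*

i. *$\mathbb E_i\xi\le R$ for every $i\in F$.*

ii. *There are $i\in F$, $\vartheta\in[0,1]$, and an integer $w\ge1$, with $n=N^2w\le R$, such that*
$$\Pr\nolimits_i\{\xi>n\text{ and }|Y_t-\vartheta t|\le w\text{ for all }t\le n\}\ge1/4.$$

**Proof:** For $A\subseteq F$, let $\tau_A=\min\{t\ge1:X_t\in A\cup F^c\}$. Call $(A,q)$ *admissible* if $\mathbb E_j\tau_A\le q$ for all $j\in F$. The pair $(F,1)$ is admissible.

Let $(A,q)$ be admissible, with $A\ne\emptyset$ and $q$ a positive integer satisfying $(4N)^5q\le R$. We show that either (ii) holds, or $(A',(4N)^5q)$ is admissible for some $A'$ with $|A'|\le2|A|/3$. This suffices: if (ii) fails, at most $\lceil3\log N\rceil$ such steps lead to the empty set, which gives (i).

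Put $w=128N^2q$ and $n=N^2w\le R$.

*Case 1: $\Pr_i\{\tau_{A\setminus\{i\}}>n\}\ge1/2$ for some $i\in A$.*

Write $\tau=\tau_A$ and $\vartheta=\mathbb E_iY_\tau/\mathbb E_i\tau$. Form a process by concatenating independent copies of the excursion $(X_0,\dots,X_{\tau-1})$ from $i$. It can be coupled to agree with $X$ before time $\tau_{A\setminus\{i\}}$. Let $\nu$ be the number of excursions needed for their total length to reach $n$.

The expected time remaining in an excursion is always at most $q$. So Wald's identity gives $\mathbb E\nu\cdot\mathbb E_i\tau\le n+q\le2n$. For the same reason,
$$\mathbb E_i\tau^2\le2\sum_{t\ge0}\mathbb E_i\big[(\tau-t)1_{\{\tau>t\}}\big]\le2q\,\mathbb E_i\tau.$$
Thus $\mathbb E\nu\cdot\mathbb E_i\tau^2\le4qn$.

The increment of $Y_t-\vartheta t$ over an excursion has mean zero, and its absolute value is at most the length of the excursion. Apply Kolmogorov's maximal inequality to the sum of these increments stopped at $\nu$. The probability that some partial sum exceeds $w/2$ in absolute value is at most $16qn/w^2$. By Markov's inequality, the same bound holds for the probability that one of the first $\nu$ excursions is longer than $w/2$.

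These two bounds sum to $1/4$. Outside the two events, the concatenated process satisfies $|Y_t-\vartheta t|\le w$ for all $t\le n$. Intersecting with the event $\{\tau_{A\setminus\{i\}}>n\}$ gives (ii).

*Case 2: $\Pr_i\{\tau_{A\setminus\{i\}}\le n\}>1/2$ for every $i\in A$.*

Each $i\in A$ then has a *target* that it reaches within $n$ steps with probability at least $1/(2N)$. The target is either another state of $A$ or the set $F^c$.

Join each $i$ to its target when that target is in $A$. Every subgraph of the resulting graph has at most as many edges as vertices, and so has a vertex of degree at most 2. The graph is therefore 3-colorable. Remove a largest color class from $A$ to obtain $A'$. Then $|A'|\le2|A|/3$, and the target of each removed state is $F^c$ or lies in $A'$.

From any $j\in F$, we have $\tau_A\le2q$ with probability at least $1/2$. Hence $\Pr_j\{\tau_{A'}\le2n\}\ge1/(4N)$. Repeating this over blocks of $2n$ steps gives $\mathbb E_j\tau_{A'}\le8Nn=(4N)^5q$. ■

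We now return to the set $F$ defined before Lemma 5.

**Lemma 7:** *For every policy and every $i\in F$, $\mathbb E_i\xi\le R$.*

**Proof:** We first show that news from a single source rarely brings the DM back to $F$. Let $Q=P_{(0,b)}$. Take $i,j\in F$, with masses at least $\Theta^{-44}$ at points $(u_i,v_i)$ and $(u_j,v_j)$ of $[0,4a^2b]^2$.

Suppose that $r\le R$ and $P_{(0,rb)}(i,j)\ge\Theta^{-1}$. By (A5), $j$ has mass at least $\Theta^{-46}$ at $(u_i,v_i+rb)$. Lemma 1 gives $rb\le a(u_i+v_j)\le8a^3b$.

Together with (A2), this shows that $Q^r(i,F)\le N\Theta^{-1}+R\delta$ whenever $8a^3<r\le R$. Hence
$$\sum_{r=0}^RQ^r(i,F)\le C_1:=8a^3+2\tag{A9}$$
for $i\in F$. By conditioning on the first visit to $F$, (A9) holds for every $i\in\mathcal N$.

Now fix a policy and a starting state $i$. For $u+v=t\le R$, Lemma 4 and (A2) give
$$\Pr\nolimits_i\{Y_t=v,\ X_t\in F\}\le(P_{(bu,0)}Q^v)(i,F)+2R\delta\le\kappa_v,$$
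where $\kappa_v=\sum_{j\in\mathcal N}Q^v(j,F)+2R\delta$. This bound does not depend on $t$. By (A9), $\sum_{v=0}^R\kappa_v\le C_1N+1$.

Suppose that alternative (ii) of Lemma 6 holds with $\vartheta\ge1/2$. For each $v$, at most $4w+1\le5w$ integers $t$ satisfy $|v-\vartheta t|\le w$. Therefore
$$\frac{N^2w}{4}\le\sum_{t=1}^n\Pr\nolimits_i\{X_t\in F,\ |Y_t-\vartheta t|\le w\}\le5w(C_1N+1).$$
This is false for large $N$. If $\vartheta<1/2$, the same argument applies with the coordinates exchanged, using $t-Y_t$, $1-\vartheta$, and $P_{(b,0)}$. So alternative (i) holds. ■

Lemma 7 and Markov's inequality give $\Pr\{\xi>4R\}\le1/4$ for every policy and every initial distribution. This contradicts Lemma 5. Hence (A1) is false, and Theorem 2 follows. ■

### A.3 Proof of the Corollary

For the upper bound, apply Theorem 1 with $\eta$ a sufficiently small multiple of $e$.

For the lower bound, let $N=N^{\mathrm{com}}(e)$. Theorem 2 gives $\log(1/e)\le CN^{1/3}\log^2N$. The upper bound gives $\log N=O(\log\log(1/e))$. Substituting this and cubing proves the claim. ■

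### A.4 Proof of Theorem 3

The matrices $M(t\mu^S)$ are the transition matrices of a finite continuous-time Markov chain. As $t\to\infty$, they converge to a matrix $\Lambda^S$ with $(\Lambda^S)^2=\Lambda^S$.

By commutativity, $M(\rho t\mu^H)=M(t\alpha^H)M(t\mu^L)$. Multiply on the right by $I-\Lambda^L$ and let $t\to\infty$. Since $M(t\alpha^H)$ is bounded and $M(t\mu^L)(I-\Lambda^L)\to0$, we obtain $\Lambda^H=\Lambda^H\Lambda^L$. Symmetrically, $\Lambda^L=\Lambda^L\Lambda^H$. The two limits commute, so they are equal.

Let $p=g\Lambda^Hd$. By (A3), as $\eta\to0$,
$$\varepsilon\to\pi(1-p)+(1-\pi)p\ge\min\{\pi,1-\pi\}.\qquad■$$
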